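# Feedback Sets for Convergent Gaussian Belief Propagation: A Tight Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate feedback message passing (FMP) sets aside a few *feedback nodes* of a Gaussian graphical model and runs loopy belief propagation (LBP) on the rest. These nodes have been chosen by heuristics aimed at walk-summability, which is only a sufficient condition for convergence. We study the selection problem under the exact criterion for convergence of the LBP variances, and determine its approximability up to a constant factor. Suppose that some set of $k$ feedback nodes makes the variances converge with margin $\delta$. We give a randomized algorithm, polynomial in the number of nodes $n$ and in $1/\delta$, that finds $O(k\log(1/\delta))$ feedback nodes achieving margin $\delta/2$. The ratio is independent of the size, degrees and edge weights of the graph, and it holds for arbitrary node costs. A simpler version finds $O(k\log(n/\delta))$ nodes in nearly linear time when $k$ and $1/\delta$ are small. We also prove that a ratio of $\frac15\ln(1/\delta)$ is NP-hard, even for well-conditioned models. The same reduction shows that the smallest feedback set on which approximate FMP converges is NP-hard to approximate within $\Omega(\log n)$.

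## I. Introduction

In a Gaussian graphical model, the means solve one sparse linear system, while the variances form the diagonal of the inverse of its matrix. Many iterative methods solve the system. The variances are harder to obtain, and LBP is widely used to estimate them [2], [3]. Its variance messages, however, can break down on perfectly valid models.

Liu, Chandrasekaran, Anandkumar and Willsky [1] proposed a remedy. Their approximate FMP algorithm treats a set of feedback nodes exactly and applies LBP to the remaining graph. They call this set a *pseudo-FVS*, since unlike a feedback vertex set (FVS) it need not break every cycle. The cost of inference grows quadratically with its size. In their experiments a few well-chosen nodes restored convergence, and the same number of badly chosen nodes did not.

Their selection rule greedily reduces a bound on the spectral radius $\rho(\bar R)$ that defines walk-summability. But the convergence of the variances is governed by a smaller quantity, the spectral radius $\rho_\infty$ of the infinite computation tree [3]. Reaching walk-summability can require $n/6$ feedback nodes in a model where LBP needs none. This leaves two questions. Can one efficiently compete with the smallest set that actually makes the variances converge? If so, how closely?

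We answer both. Say that a feedback set has *margin* $\delta$ if the remaining graph has $\rho_\infty\le1-\delta$. Theorem 2 finds a set of margin $\delta/2$ whose cost is $O(\log(1/\delta))$ times the least cost of margin $\delta$. Theorem 3 shows that this order is optimal, even if the output is only required to converge. Theorem 1 gives a faster algorithm with ratio $O(\log(n/\delta))$.

Our algorithmic guarantees concern the variance messages. The means and feedback gains in FMP solve positive definite linear systems, so they can always be computed by Gauss–Seidel iteration. We do not claim that the undamped LBP mean messages converge on the sets we find. The lower bound holds whether or not their convergence is required.

The algorithms rest on one observation. The LBP variances are sums over backtracking walks, and the short walks that avoid an optimal feedback set have small total weight. A random feedback set therefore destroys nearly all such walks that it has a good chance of hitting. If the walk-sums remain large, a suitable piece of a surviving walk probably meets the optimal set, and we raise the sampling probabilities along it. To remove the dependence on $n$, we show that convergence can be certified node by node and that failures can be repaired locally.

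The closest earlier work is that of Saha, Adiga, Prakash and Vullikanti [6]. They reduce the ordinary spectral radius to within $1+\varepsilon$ of a target by hitting closed walks of length $\Theta(\varepsilon^{-1}\log n)$, and obtain ratio $O(\log n)$ for fixed $\varepsilon$. We also hit closed walks, but pay only the logarithm of their length. For the related problem of reducing subgraph density, ratio $O(1/\varepsilon)$ is known [7], and a minimum FVS can be approximated within a factor of two [5]. The spectral theory of Gaussian LBP on the computation tree is developed further in [4]. We know of no earlier approximation guarantee for reducing $\rho_\infty$.

Two of our tools are borrowed. Sampling with reweighting comes from Clarkson [8] and Brönnimann and Goodrich [9]. Rounding followed by repair is standard for covering programs with bounded column sums; see [10].

Section II fixes notation and states the problem. Section III reduces it to short walks and gives the fast algorithm. Section IV removes the dependence on $n$ and bounds the resulting inference error. Section V proves the lower bound, and Section VI concludes.

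## II. Background

### A. Gaussian Graphical Models and Approximate FMP

The model has density proportional to $\exp(-\frac12x^TJx+h^Tx)$. Here $J=I-R$ is positive definite and $R$ has zero diagonal. Its graph has node set $V$, with $n\ge2$ nodes and $m$ edges. We write $\mathcal N(i)$ for the neighbors of $i$ and $\bar R$ for the entrywise absolute value of $R$.

For a feedback set $F$, let $T=V\setminus F$. Block inversion shows that $P=J^{-1}$ satisfies
$$P_F=(J_F-J_{FT}J_T^{-1}J_{TF})^{-1},\qquad P_T=J_T^{-1}+J_T^{-1}J_{TF}\,P_F\,J_{FT}J_T^{-1}.\tag{1}$$
Approximate FMP solves $|F|+2$ linear systems in $J_T$ and estimates the diagonal of $J_T^{-1}$ by LBP. Once the systems are solved, all means and the variances on $F$ are exact. The only remaining error is that of the LBP variances on $T$ [1, Theorem 2].

### B. Loopy Belief Propagation

For $i\in T$, let $j$ be either a neighbor of $i$ in $T$ or the symbol $\emptyset$. The *variance recursion* starts from $\gamma^{(0)}=0$ and sets
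$$\gamma^{(r+1)}_{i\backslash j}=\Big(1-\sum_{k\in(\mathcal N(i)\cap T)\setminus\{j\}}R_{ik}^2\,\gamma^{(r)}_{k\backslash i}\Big)^{-1}.\tag{2}$$
The variance estimate at $i$ is $\gamma_{i\backslash\emptyset}$. We say that the recursion *converges* if all denominators stay positive and all iterates have finite limits. The mean messages obey
$$x_{i\to j}\leftarrow R_{ij}\gamma_{i\backslash j}\Big(h_i+\sum_{k\in(\mathcal N(i)\cap T)\setminus\{j\}}x_{k\to i}\Big).\tag{3}$$

The iterates of (2) increase. By induction, they converge and are bounded by $\bar\gamma$ whenever positive numbers $\bar\gamma$ satisfy
$$\frac1{\bar\gamma_{i\backslash j}}+\sum_{k\in(\mathcal N(i)\cap T)\setminus\{j\}}R_{ik}^2\,\bar\gamma_{k\backslash i}\le1\quad\text{for all }i,j.\tag{4}$$

### C. Walk-sum Analysis

A closed walk is *backtracking* if repeated replacements $(i,j,i)\to(i)$ reduce it to one node. Equivalently, its lift to the computation tree, which is the universal cover, is closed. **From now on, "walk" means a backtracking closed walk** unless stated otherwise.

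The weight $\phi(\omega)$ of a walk is the product of the entries of $R$ along it. It is positive because each edge is used an even number of times. For a family $\mathcal A$ of walks, $\phi(\mathcal A)$ denotes the total weight.

Let $z_i(\ell)$ be the weight of the walks of length $2\ell$ that start at $i$ and stay in $T$. Concatenation gives $z_i(\ell+\ell')\ge z_i(\ell)z_i(\ell')$. By Fekete's lemma we may define
$$\rho_\infty(T)=\max_{i\in T}\ \sup_{\ell\ge1}z_i(\ell)^{1/(2\ell)}=\max_{i\in T}\ \lim_{\ell\to\infty}z_i(\ell)^{1/(2\ell)},\tag{5}$$
with $\rho_\infty(\emptyset)=0$.

We use the following interpretation from [3]. The iterate $\gamma^{(r)}_{i\backslash j}$ sums the walks at $i$ whose lifts stay at depth below $r$ and avoid the edge from the root to $j$. A nonpositive denominator means that this sum is infinite. Thus (2) converges exactly when $\sum_\ell z_i(\ell)<\infty$ for every $i$. In particular, it converges if $\rho_\infty(T)<1$ and fails if $\rho_\infty(T)>1$.

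### D. The Selection Problem

Given costs $c_v>0$ and a target $\lambda>0$, define
$$\mathrm{OPT}(\lambda)=\min\{c(F):\rho_\infty(V\setminus F)\le\lambda\}.$$
For $0<\varepsilon\le\frac12$, we seek a cheap set with $\rho_\infty(V\setminus F)\le(1+\varepsilon)\lambda$. Taking $\lambda=1-\delta$ and $\varepsilon=\delta/2$ gives margin at least $\delta/2$. Running times count real arithmetic operations.

Two examples show why existing criteria do not solve this problem. Let $A$ be the symmetric Paley conference matrix of order six. It has zero diagonal, off-diagonal entries $\pm1$, and $A^2=5I$. The model $R=aA$ has $\rho(\bar R)=5a$. Its computation tree is $5$-regular, so $\rho_\infty=4a$.

1. Disjoint copies with $a=0.21$ need no feedback nodes, but reaching walk-summability takes $n/6$.
2. Take one copy with $a=0.26$, together with many disjoint bowties (two triangles sharing a node) of edge weight $0.35$. One feedback node suffices. The rule of [1] selects by the largest row sum of $\bar R$, so it first removes the center of every bowtie.

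## III. Selecting Feedback Nodes by Sampling

In the selection algorithms we replace $R$ by $R/\lambda$, so that the target is $1$. Positive definiteness is not used. Fix an optimal set $F^*$, which appears only in the analysis. Let $L$ be the smallest positive even integer with
$$(36eL^2)^{1/L}\le1+\varepsilon.\tag{6}$$
Then $L=O(\varepsilon^{-1}\log(1/\varepsilon))$.

### A. Short Walks Certify Convergence

A walk of length $2\ell$ has *size* $\ell+1$, and it visits at most that many distinct nodes. Call it *short* if its size is at most $L$. Let $Z_i(T)$ be the weight of the short walks at $i$ inside $T$. By (5),
$$Z_i(V\setminus F^*)\le L\quad\text{for all }i.\tag{7}$$

Given $y\in\mathbb R_{\ge0}^V$, the *mass* $y(\omega)$ is the sum of $y_v$ over the distinct nodes of $\omega$. A *piece* of a walk is a contiguous part that is itself a walk. Cutting out a piece leaves a walk, and the two weights multiply to the original weight.

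**Lemma 1.**

(a) *Let $s$ denote either size or mass. Suppose that $s(\omega)>\sigma$ and that every single node of $\omega$ has $s\le\sigma$. Then $\omega$ has a piece with $\sigma<s\le2\sigma$.*

(b) *Let $\mathcal A$ be a family of walks in $T$ whose members at any one starting node have total weight at most $\eta$. The short walks at $i$ in $T$ with a piece in $\mathcal A$ have total weight at most $2L\eta Z_i(T)$.*

*Proof.* (a) Take a shortest piece with $s>\sigma$. It is not a single node. Splitting its lift at the first return to the root writes it as $(i,k)\,\omega'\,(k,i)\,\omega''$, where $\omega'$ and $\omega''$ are shorter pieces. Its size is the sum of their sizes, and its node set is the union of their node sets. Hence $s\le s(\omega')+s(\omega'')\le2\sigma$.

(b) Cut out such a piece. The original walk is determined by the remaining short walk, one of its fewer than $2L$ positions, and the piece inserted there. ∎

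The next lemma is a converse to (7). It is in the spirit of Haagerup's inequality for free groups [11]. What matters for us is that its bound does not involve $n$.

**Lemma 2.** *If $M\ge1$ and $Z_i(T)\le M$ for all $i\in T$, then $\rho_\infty(T)\le(eLM)^{1/L}$.*

*Proof.* Take a walk $\omega$ of length $2\ell$ at $i$ in $T$. While it is not short, use Lemma 1(a) to cut out a piece of size in $(L/2,L]$. Each piece has at least $L$ steps, so the number $q$ of pieces is at most $2\ell/L$. Mark the step of $\omega$ at which each piece begins, and list the pieces in the order of their marks.

The marks, this list and the final short remainder determine $\omega$. To see this, start a stack with the remainder. At a marked step, push the next piece in the list. At every step, perform the next move of the top walk, and pop any finished walks. This reproduces $\omega$ because each piece was contiguous when it was removed.

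The starting node of a piece is determined by the marks, the remainder and the earlier pieces in the list. For fixed marks, summing over the pieces from last to first, and then over the remainder, gives weight at most $M^{q+1}$. Therefore
$$z_i(\ell)\le\sum_{q\le2\ell/L}\binom{2\ell}{q}M^{q+1}\le M(LM)^{2\ell/L}\Big(1+\frac1L\Big)^{2\ell}\le M(eLM)^{2\ell/L}.$$
Now apply (5). ∎

By (6), it suffices to find a cheap set $F$ such that
$$Z_i(V\setminus F)\le36L\quad\text{for all }i.\tag{8}$$

This condition is easy to check. Let $z_{i\backslash j}(\ell)$ be the part of $z_i(\ell)$ that avoids the root edge to $j$. Then $z_{i\backslash j}(0)=1$, and the first-return decomposition gives
$$z_{i\backslash j}(\ell)=\sum_{p+q=\ell-1}z_{i\backslash j}(p)\sum_{k\in(\mathcal N(i)\cap T)\setminus\{j\}}R_{ik}^2\,z_{k\backslash i}(q).$$
This message-passing recursion computes all $Z_i(T)$ in $O((m+n)L^2)$ operations. Tracing it backwards draws a short walk at $i$ with probability $\phi(\omega)/Z_i(T)$ within the same time.

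### B. The Algorithm

The basic step is the random trial in Fig. 1.

> **Input:** masses $y\ge0$ and a rate $t$.
>
> 1. Discard every node with $y_v>1/8$. Keep each other node independently with probability $e^{-ty_v}$. Let $T$ be the set kept.
> 2. If $Z_i(T)\le8L$ for every $i$, output $T$.
> 3. Otherwise the trial *overflows*. Take the first $i$ with $Z_i(T)>8L$, and draw a short walk $\omega$ at $i$ in $T$ with probability $\phi(\omega)/Z_i(T)$.
> 4. If $y(\omega)>1/4$, replace $\omega$ by a piece of mass in $(1/8,1/4]$, using Lemma 1(a). Output the node set $S$ of $\omega$ as the *witness*.
>
> **Fig. 1.** One trial.

Witnesses are used to update the masses. Suppose the costs satisfy $c_v\ge1$, and let $B\ge1$ be a budget. Start with weights $w_v=1$, and in each round set
$$y_v=\frac{B\,w_v}{c_v\sum_uw_u},\qquad\text{so that}\quad\sum_vc_vy_v=B.\tag{9}$$
An *update* by a set $S$ multiplies $w_v$ by $1+1/c_v$ for each $v\in S$. For unit costs, the complete algorithm is given in Fig. 2.

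> **Input:** $R$ and $L$. **Output:** a feedback set.
>
> 1. Return $\emptyset$ if it satisfies (8). Otherwise set $t=8\ln(16nL^2)$.
> 2. For $B=1,2,4,\dots$, reset the weights and repeat $\lceil64B\ln n\rceil$ times:
>    - Run a trial with the masses (9).
>    - If it overflows, update by its witness.
>    - If it does not overflow and $|V\setminus T|\le8tB$, return $V\setminus T$.
>
> **Fig. 2.** Fast selection of feedback nodes.

### C. Correctness and Complexity

**Lemma 3.** *If a trial overflows with probability $p$, then*
$$\Pr[\text{overflow and }S\cap F^*=\emptyset]\le\frac p8+2nL^2e^{-t/8}.$$

*Proof.* Condition on a set $T$ that overflows. By (7), the walk drawn in Step 3 avoids $F^*$ with probability at most $L/(8L)=1/8$.

If that walk meets $F^*$ but $S$ does not, then it has a piece that avoids $F^*$ and has mass above $1/8$. Let $H$ be the total weight of all short walks in $T$ with these two properties. By Lemma 1(b), this case has conditional probability at most $2LH$.

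The short walks avoiding $F^*$ have total weight at most $nL$. Each one of mass above $1/8$ lies in $T$ with probability at most $e^{-t/8}$. Hence $\mathbb EH\le nLe^{-t/8}$, and averaging over $T$ finishes the proof. ∎

**Lemma 4.** *Let $c(F^*)\le B$. Consider a process that, in each round, stops, does nothing, or updates by a set $S$ with $y(S)\le1/4$. Suppose that, whatever the past, with probability at least $5/8$ it either stops or updates by a set meeting $F^*$. Then it stops within $N=\lceil64B\ln n\rceil$ rounds with probability at least $1-n^{-2}$.*

*Proof.* An update multiplies $\sum_vw_v$ by $1+y(S)/B$. After $N$ rounds, therefore,
$$\sum_{v\in F^*}c_v\ln w_v\le B\ln\sum_vw_v\le B\ln n+\frac N4<\frac N2\ln2.$$
An update meeting $F^*$ raises the left side by at least $\ln2$. So fewer than $N/2$ updates meet $F^*$. By the Azuma–Hoeffding inequality, the probability of having so few such updates without stopping is at most $e^{-N/32}\le n^{-2}$. ∎

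**Theorem 1.** *For unit costs, let $k=\mathrm{OPT}(\lambda)$. The algorithm in Fig. 2 returns a set $F$ with $\rho_\infty(V\setminus F)\le(1+\varepsilon)\lambda$. With probability at least $1-n^{-2}$, this set has size $O(k\log(n/\varepsilon))$ and is found in $O((k+1)(m+n)L^2\log n)$ operations.*

*Proof.* Every returned set satisfies (8). If $k=0$, Step 1 returns by (7). Otherwise, consider the first $B\ge k$.

Since $t\ge8$, a trial discards $v$ with probability at most $ty_v$. By Markov's inequality, it discards more than $8tB$ nodes with probability at most $1/8$. By Lemma 3, it produces a witness missing $F^*$ with probability at most $1/4$. Lemma 4 therefore applies.

The returned set has at most $8tB\le16tk$ nodes, and the total number of trials is $O(k\log n)$. ∎

## IV. An Approximation Ratio Independent of the Graph

The factor $\log n$ in Theorem 1 arises because one sample must succeed at all nodes at once. We now use such samples only to learn $y$. The final set is drawn at the much lower rate $O(\log L)$ and then repaired.

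### A. Sketching the Light Walks

Call a short walk *light* if its mass is at most $1/16$. Call it *medium* if its mass lies in $(1/32,1/16]$. Set $\xi=1/(16nL)$.

A *sketch* for $y$ is an explicit list of light walks, with nonnegative weights $\hat\phi$, that has two properties.

1. The listed walks at each node have total weight at most $8L$.
2. We have
$$\tfrac12\phi(\mathcal A)-\xi\le\hat\phi(\mathcal A)\le\phi(\mathcal A)+\xi\tag{10}$$
for each of the following families $\mathcal A$, where $i,v\in V$ and $U\subseteq V$ are arbitrary:
   - the light walks at $i$ inside $U$;
   - the medium walks at $i$ inside $U$;
   - the medium walks at $i$ that visit $v$.

Light walks may carry an exponentially small fraction of $Z_i(V)$, so direct sampling need not find them. Trials let us filter out the heavier walks first.

**Proposition 1.** *Given $y$ and $0<\zeta<1/2$, a randomized procedure running in time $\mathrm{poly}(n,L,\log(1/\zeta))$ returns either a weighted list or a set $S$ with $y(S)\le1/4$. It returns a list that is not a sketch with probability at most $\zeta$. It returns a set missing $F^*$ with probability at most $1/4+2\zeta$.*

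*Proof.* Let $K=128nL^2$ and $t=16\ln K$. Run $Q$ independent trials, and let $p$ be their overflow probability.

For each trial that does not overflow and each $i\in T$, draw a short walk $\omega$ at $i$ in $T$ with probability $\phi(\omega)/Z_i(T)$. If it is light, add $Z_i(T)e^{ty(\omega)}/Q$ to $\hat\phi(\omega)$. Then use the first applicable rule:

1. If more than $Q/(4K)$ trials overflowed, return the witness of the first one that did.
2. If the listed walks at some node have total weight above $8L$, draw one of them in proportion to $\hat\phi$ and return its node set.
3. Return the list.

A light walk lies in $T$ with probability $e^{-ty(\omega)}\ge1/K$. Hence
$$\mathbb E\hat\phi(\omega)=\phi(\omega)\Pr[\text{no overflow}\mid\omega\subseteq T]\in[(1-pK)\phi(\omega),\ \phi(\omega)].\tag{11}$$

Let $\mathcal E$ be the event that the overflow frequency is within $1/(8K)$ of $p$ and that every $\hat\phi(\mathcal A)$ in (10) is within $\xi$ of its mean. There are at most $n(2^{n+1}+n)$ families, and a trial contributes at most $8LK/Q$ to each. By Hoeffding's inequality, a polynomial $Q$ gives $\Pr[\mathcal E]\ge1-\zeta$.

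On $\mathcal E$, Rule 3 is reached only if $p\le1/(2K)$. The list is then a sketch by (11). Also on $\mathcal E$, a set drawn by Rule 2 misses $F^*$ with probability at most $(L+\xi)/(8L)\le1/4$, by (7) and (11).

It remains to consider Rule 1. If $p<1/(8K)$, it applies only outside $\mathcal E$. Otherwise, condition on which trials overflow. The returned witness then has the law of a single witness conditioned on overflow. By Lemma 3, it misses $F^*$ with probability at most
$$\frac18+\frac{2nL^2}{pK^2}=\frac18+\frac1{64Kp}\le\frac14.$$
Combining the cases proves the claim. ∎

### B. Rounding with Local Repair

Given a sketch, let $s_{iv}$ be the $\hat\phi$-weight of the medium walks at $i$ that visit $v$. Call $v$ a *candidate* if $y_v\ge1/(64L)$. A medium walk visits at most $L$ nodes, so its candidates have total mass at least $1/32-1/64=1/64$.

> **Input:** $y$ and a sketch. Set $\tau=128\ln(2^{28}L^8)$.
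>
> 1. Let $F_0=\{v:y_v>1/32\}$.
> 2. Put each candidate in $F_1$ independently with probability $1-e^{-\tau y_v}$.
> 3. For each $i$, list the candidates by decreasing $s_{iv}$. Let $F^{(i)}$ be the shortest prefix for which the medium walks at $i$ avoiding $F_1\cup F^{(i)}$ have $\hat\phi$-weight at most $1/(16L)$.
> 4. Return $F=F_0\cup F_1\cup\bigcup_iF^{(i)}$.
>
> **Fig. 3.** Rounding and repair.

The prefixes in Step 3 exist because every medium walk contains a candidate.

**Proposition 2.** *The output of Fig. 3 always satisfies (8). Moreover, $\Pr[v\in F]\le(\tau+33)y_v$ for every $v$.*

*Proof.* Let $T=V\setminus F$. By (10), the light walks at any node have true weight at most $2(8L+\xi)\le18L$. The medium walks at any node that stay in $T$ have true weight at most $2(1/(16L)+\xi)\le1/(4L)$.

Every node of $T$ has mass at most $1/32$. By Lemma 1(a), a short walk in $T$ that is not light has a medium piece. Lemma 1(b) now gives
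$$Z_i(T)\le18L+2L\cdot\frac1{4L}\,Z_i(T),$$
which proves (8).

To bound the probability of a repair, we first show that
$$\sum_vs_{iv}\le8L^2,\qquad\sum_is_{iv}\le64L^2.\tag{12}$$
The first inequality holds because a short walk has at most $L$ nodes. For the second, rotate each medium walk through $v$ so that it starts at $v$. Rotation preserves the backtracking property, weight, size and mass. Each rotated walk arises from at most $2L$ originals. Thus (10) gives $\sum_is_{iv}\le2L\cdot18L+n\xi\le64L^2$.

Fix $i$ and a candidate $v$. Let $X$ be the $\hat\phi$-weight of the medium walks at $i$ that avoid both $F_1$ and the candidates preceding $v$ in the list for $i$. Then $v\in F^{(i)}$ exactly when $X>1/(16L)$.

Put $q=e^{-\tau/64}=2^{-56}L^{-16}$. A medium walk avoids $F_1$ with probability at most $q$, so $\mathbb EX\le8Lq\le1/(32L)$. Markov's inequality gives
$$\Pr[v\in F^{(i)}]\le128L^2q.\tag{13}$$

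The variable $X$ depends only on the independent choices made for $v$ and the later candidates. Changing the choice for such a candidate $u$ changes $X$ by at most $s_{iu}\le s_{iv}$. By (12), the squares of these bounds sum to at most $8L^2s_{iv}$. If $s_{iv}=0$, then $X$ is constant and $v\notin F^{(i)}$. Otherwise the bounded differences inequality [12] gives
$$\Pr[v\in F^{(i)}]\le\exp\Big(-\frac{2(32L)^{-2}}{8L^2s_{iv}}\Big)=\exp\Big(-\frac1{2^{12}L^4s_{iv}}\Big)\le(2^{12}L^4s_{iv})^2.\tag{14}$$

The geometric mean of (13) and (14) is at most $2^{16}L^5\sqrt q\,s_{iv}$. Summing over $i$ and using (12),
$$\Pr\Big[v\in\bigcup_iF^{(i)}\Big]\le2^{22}L^7\sqrt q=\frac1{64L}\le y_v.$$
Nodes that are not candidates are never used in a repair. Steps 1 and 2 contribute at most $32y_v$ and $\tau y_v$. ∎

### C. Correctness and Complexity

**Theorem 2.** *For every model, positive costs $c$, target $\lambda>0$ and $0<\varepsilon\le1/2$, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ returns a set $F$ with*
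$$\rho_\infty(V\setminus F)\le(1+\varepsilon)\lambda.$$
*With probability at least $1-1/n$,*
$$c(F)\le C\ln(1/\varepsilon)\cdot\mathrm{OPT}(\lambda),$$
*where $C$ is an absolute constant.*

*Proof.* Return $\emptyset$ if it satisfies (8). This covers the case $\mathrm{OPT}=0$.

Otherwise, try every value $B_0=2^jc_v$ with $v\in V$ and $0\le j\le\lceil\log_2n\rceil$. One of them satisfies $\mathrm{OPT}\le B_0\le2\,\mathrm{OPT}$, because $\mathrm{OPT}$ lies between the largest cost in $F^*$ and $n$ times that cost. For each value, use the costs $c'_v=\max(1,nc_v/B_0)$ and the budget $B=2n$. For the correct value, $c'(F^*)\le B$.

Run at most $N=\lceil64B\ln n\rceil$ rounds. In each, apply Proposition 1 to the masses (9), with $\zeta=1/(16N)$. If it returns a set, update by that set. If it returns a list, stop and apply Fig. 3.

For the correct $B_0$, Lemma 4 applies. We therefore stop with a sketch with probability at least $1-n^{-2}-1/16>1/2$. In that case Proposition 2 gives (8) and
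$$\mathbb E\,c(F)\le\frac{B_0}n\,\mathbb E\,c'(F)\le\frac{B_0}n(\tau+33)B\le4(\tau+33)\,\mathrm{OPT}.$$
So with probability at least $1/4$, we obtain a set satisfying (8) at cost at most $8(\tau+33)\,\mathrm{OPT}$.

Repeat everything $O(\log n)$ times. Return the cheapest set found that satisfies (8), or $V$ if there is none. The radius bound follows from Lemma 2, and $\tau=O(\log L)=O(\log(1/\varepsilon))$. ∎

### D. Convergence and Accuracy of FMP

We return to the unscaled model. The selected set need not leave a walk-summable graph, so the error bound of [1] need not apply. A standard comparison of moments replaces it.

**Proposition 3.** *Let $\rho=\rho_\infty(T)<1$. After $r$ iterations, the LBP variances on $T$ are within $\rho^{2r}/(1-\rho^2)$ of their limits. Suppose that $[\alpha,\beta]\subset(0,\infty)$ contains $1\pm\rho$ and the eigenvalues of $J$, and that $T$ has girth $g$. Then every limiting variance of approximate FMP, with its linear systems solved exactly, has error at most*
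$$\frac2\alpha\Big(1-\frac\alpha\beta\Big)^g.$$

*Proof.* Iteration $r$ includes all walks of length below $2r$, and $z_i(\ell)\le\rho^{2\ell}$. This proves the first claim.

For the second, compare the spectral measure of $J_T$ at $i$ with that of its lift at the root of the computation tree. Both are supported on $[\alpha,\beta]$, by interlacing and (5) respectively. Their moments of order below $g$ agree, because every closed walk of such length is backtracking. Their integrals of $1/x$ are $(J_T^{-1})_{ii}$ and $\gamma_{i\backslash\emptyset}$.

The polynomial $(1-(1-x/\beta)^g)/x$ has degree $g-1$ and is within $\alpha^{-1}(1-\alpha/\beta)^g$ of $1/x$ on this interval. The claim follows from (1). ∎

## V. Hardness of Selecting Feedback Nodes

We reduce from minimum dominating set, using two known results.

- For an absolute constant $C'$ and every sufficiently large fixed $\Delta$, it is NP-hard to approximate within $\ln\Delta-C'\ln\ln\Delta$ on graphs of maximum degree $\Delta$ [13].
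- On general graphs, it is NP-hard to approximate within a fixed positive multiple of the logarithm of the number of nodes. This follows from the hardness of set cover [14].

The reduction exploits the fact that LBP variances can stay bounded right up to the threshold of convergence. A nearly critical component can then be very sensitive to a neighboring node while having almost no effect on it.

**Theorem 3.** *The following hold for unit costs, even when all eigenvalues of $J$ lie in $[1/4,7/4]$.*

(a) *For every sufficiently small fixed $\delta>0$, it is NP-hard to find a set of size at most $\frac15\ln(1/\delta)\cdot\mathrm{OPT}(1-\delta)$ on whose complement the variance recursion converges.*

(b) *For some absolute $c_0>0$, the smallest size of a feedback set on whose complement LBP converges is NP-hard to approximate within $c_0\ln n$. This is true whether convergence refers to the variances alone or to both means and variances.*

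*Proof.* Let $G_0$ have maximum degree less than $D$, where $D\ge2$. Write $N[u]$ for the closed neighborhood of $u$ in $G_0$, and set
$$f_u=|N[u]|,\qquad b=\frac1{C_0D^2},\qquad\theta_u=\Big(f_u-\frac12\Big)b^2,\qquad a_u=\frac{1-\theta_u}4.$$
Here $C_0\ge20$ is an integer constant fixed in Step 3.

For each $u$, create one *selector* node and a *core* of six nodes with edge-weight matrix $a_uA$, where $A$ is the conference matrix of Section II-D. For every $v\in N[u]$, join selector $v$ to all six nodes of core $u$ with weight $b$. Then
$$\|R\|\le\sqrt5/4+6Db<3/4,$$
which gives the stated eigenvalue range.

*Step 1: Every convergent feedback set yields a dominating set.*

Suppose the variance recursion converges on $V\setminus F$, and that $F$ misses both core $u$ and all selectors in $N[u]$. Let $\gamma$ be the smallest limiting value on the directed edges of this core. All selector values are at least $1$. The fixed-point equation at the minimizing edge gives
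$$1\ge\frac1\gamma+4a_u^2\gamma+f_ub^2\ge4a_u+f_ub^2=1+\frac{b^2}2,$$
a contradiction. Replacing each core node in $F$ by the selector with the same index therefore yields a dominating set of size at most $|F|$.

*Step 2: Every dominating set gives a positive margin.*

Let $F$ consist of the selectors of a dominating set. Define
$$\bar\gamma_{i\backslash j}=\begin{cases}2(1-b/2)/(1-\theta_u),&i,j\text{ both in core }u,\\3,&i\text{ in a core, and }j\text{ a selector or }\emptyset,\\1+1/(8D),&i\text{ a selector.}\end{cases}$$
At a node of core $u$, the surviving selectors contribute at most
$$(f_u-1)b^2\Big(1+\frac1{8D}\Big)\le\theta_u-\frac38b^2$$
to the left side of (4). For $\bar\gamma=2(1-b/2)/(1-\theta_u)$,
$$\frac1{\bar\gamma}+4a_u^2\bar\gamma=(1-\theta_u)\Big(1+\frac{b^2}{8(1-b/2)}\Big)\le1-\theta_u+\frac{b^2}7.$$
In the three cases, the left side of (4) is therefore at most
$$1-\Big(\frac38-\frac17\Big)b^2,\qquad\frac13+\frac58+Db^2,\qquad\frac{8D}{8D+1}+18Db^2.$$
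Each is at most $1-b^2/5$. Thus (4) still holds after multiplying all $R_{ik}^2$ by $1+b^2/5$. It follows that $\gamma\le\bar\gamma$ and
$$\rho_\infty(V\setminus F)\le(1+b^2/5)^{-1/2}\le1-\delta_D,\qquad\delta_D=\frac{b^2}{15}=\Theta(D^{-4}).$$

*Step 3: For this set, the mean messages also converge.*

The coefficients in (3) converge, so it suffices to show that the limiting linear map is a contraction in some norm.

The recursion (2) ignores signs. By symmetry, it has a common limit $\gamma_u$ on the directed edges of core $u$. The part of (3) internal to that core is $a_u\gamma_u\Lambda$, where
$$(\Lambda x)_{i\to j}=A_{ij}\sum_{k\ne i,j}x_{k\to i},\qquad a_u\gamma_u\le\frac{1-b/2}2.$$

We analyze $\Lambda$ by the usual Ihara–Bass computation. For $f\in\mathbb R^6$, put $(Uf)_{i\to j}=A_{ij}f_i$ and $(Wf)_{i\to j}=f_j$. Then
$$\Lambda Wf=4Uf,\qquad\Lambda Uf=UAf-Wf.$$
The sum of the ranges of $U$ and $W$ is thus invariant. On it, $\Lambda$ is annihilated by $(z^2-\sqrt5z+4)(z^2+\sqrt5z+4)$, whose roots are distinct and have modulus $2$. On the orthogonal complement, $(\Lambda x)_{i\to j}=-A_{ij}x_{j\to i}$, which is an involution of that subspace. So $\Lambda$ is diagonalizable, and $\|\Lambda\|\le2$ in some fixed norm.

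Let $X_1$ be the largest such norm of the internal messages of a core. Let $X_2$ and $X_3$ be the largest magnitudes of the core-to-selector and selector-to-core messages. For an absolute constant $C_1\ge1$, one application of the linear map gives
$$X_1'\le(1-b/2)X_1+C_1DX_3,\qquad X_2'\le3b(C_1X_1+DX_3),\qquad X_3'\le12DbX_2.$$
If $C_0>100C_1^2$, these bounds strictly decrease every coordinate of the vector $(1,\,4C_1b,\,50C_1Db^2)$. The map is therefore a contraction in the corresponding weighted maximum norm.

*Step 4: Conclusion.*

By Steps 1–3, the domination number of $G_0$ equals $\mathrm{OPT}(1-\delta)$ for every $0<\delta\le\delta_D$. It also equals the smallest size of a convergent feedback set, in either sense of convergence. Step 1 converts any convergent set to a dominating set that is no larger.

For (a), take the largest $D$ with $\delta\le\delta_D$. Then $D=\Theta(\delta^{-1/4})$, and [13] gives hardness $(\frac14-o(1))\ln(1/\delta)$. For (b), take $D=|V(G_0)|=n/7$ and apply [14]. ∎

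## VI. Conclusions and Future Directions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best efficiently achievable ratio for choosing feedback nodes at margin $\delta$ is $\Theta(\log(1/\delta))$. In particular, for any fixed margin, one can come within a constant factor of the optimum on every graph. When $O(\log n)$ feedback nodes give a fixed margin, the size used in the experiments of [1], Theorem 2 finds $O(\log n)$ suitable nodes. Theorem 1 finds $O(\log^2n)$ of them in nearly linear time.

We have not optimized the constants or tested the algorithms numerically. Three questions remain open. Can the ratio of Theorem 2 be achieved in the running time of Theorem 1? Is there a comparable guarantee when the undamped mean messages must also converge? Can one compete with the smallest feedback set that achieves a prescribed variance error in a signed model? The last two involve cancellations between walks, which the positive walk-sums used here do not capture.

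## References

[1] Y. Liu, V. Chandrasekaran, A. Anandkumar, and A. S. Willsky, "Feedback message passing for inference in Gaussian graphical models," arXiv:1105.1853, 2011.

[2] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, 2001.

[3] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Machine Learning Research*, vol. 7, 2006.

[4] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[5] V. Bafna, P. Berman, and T. Fujito, "A 2-approximation algorithm for the undirected feedback vertex set problem," *SIAM J. Discrete Mathematics*, vol. 12, 1999.

[6] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," in *Proc. SIAM Int. Conf. Data Mining*, 2015; arXiv:1501.06614.

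[7] K. Chandrasekaran, C. Chekuri, and S. Kulkarni, "On deleting vertices to reduce density in graphs and supermodular functions," arXiv:2503.08828, 2025.

[8] K. L. Clarkson, "Algorithms for polytope covering and approximation," in *Proc. WADS*, 1993.

[9] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete & Computational Geometry*, vol. 14, 1995.

[10] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," in *Proc. SODA*, 2019.

[11] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Inventiones Mathematicae*, vol. 50, 1979.

[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[13] M. Chlebík and J. Chlebíková, "Approximation hardness of dominating set problems in bounded degree graphs," *Information and Computation*, vol. 206, 2008.

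[14] R. Raz and S. Safra, "A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP," in *Proc. STOC*, 1997.
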